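# A short convergence proof for a double inertial method for split generalized equilibrium, fixed point and variational inequality problems, under a sharp multiplier condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ugboh et al. (AIMS Mathematics, 2024) stated a strong convergence theorem for a double inertial method that seeks a common solution of three problems in Hilbert spaces. The theorem is false as printed. We give a short, self-contained proof for the same algorithm after adding two conditions. The resolvent and relaxation parameters must not vanish too fast, and the variational inequality must have a Lagrange multiplier at the limit point that satisfies an explicit bound. The condition on the resolvent parameters and the multiplier bound are weaker than those used tacitly in the original proof. The argument consists of one descent inequality and one passage to a weak limit. It needs no preliminary boundedness proof, no auxiliary lemma on real sequences and no distinction of cases. Examples show that none of the added conditions can be dropped, and that the multiplier bound, with equality allowed, is optimal.

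**Keywords:** double inertial technique; viscosity approximation; split generalized equilibrium problem; variational inequality; demimetric mapping

**Mathematics Subject Classification:** 47H09, 47J20, 47J25

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, and let $K\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. For $B:H_1\to H_1$, the variational inequality problem asks for a point of
$$VI(K,B)=\{s\in K:\langle Bs,t-s\rangle\ge0\ \ \forall t\in K\}.$$
The fixed point problem for a mapping $S$ asks for a point of $F(S)=\{s:Ss=s\}$. For a bifunction $G$ on $C\times C$, the equilibrium problem [3] asks for a point of
$$EP(G)=\{s\in C:G(s,t)\ge0\ \ \forall t\in C\}.$$
Given bifunctions $F_1,\phi_1$ on $K\times K$ and $F_2,\phi_2$ on $Q\times Q$, put
$$G_j(s,t)=F_j(s,t)+\phi_j(t,s)-\phi_j(s,s),\qquad j=1,2. \tag{1.1}$$
With a bounded linear operator $A:H_1\to H_2$, the split generalized equilibrium problem has the solution set
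$$\Gamma=\{s\in EP(G_1):As\in EP(G_2)\}.$$

Kazmi and Rizvi [9] and Farid and Kazmi [6] approximated common solutions of such problems by methods that require $\|A\|$ and an inverse strongly monotone $B$. Ugboh et al. [17] proposed a method that requires neither. It combines two inertial terms, a self-adaptive split step, a relaxed Tseng step [16] over a half-space containing $K=\{q\le0\}$, and a viscosity step [12]. Their main result [17, Theorem 3.1] asserts strong convergence to a common solution.

That statement needs correction. Its proof uses $\liminf r_m>0$ for the resolvent parameters, after (3.74) there. It also uses a multiplier $l$ with $Bp=-lq'(p)$ at solutions $p$ and, after (3.30) there, the inequality
$$2-\tau-\mu^2-2(1-\tau)\mu-l^2>0, \tag{1.2}$$
where $\mu,\tau$ are parameters of the method. None of these follows from the stated assumptions. A lower bound on the relaxation parameters $\omega_m$ is also needed to reach the fixed point sets. We therefore prove the theorem under an additional Condition C, which these four requirements imply. Section 4 shows that the printed statement fails without it.

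The proof in [17] first establishes boundedness, then shows that four residuals vanish by four separate subsequence estimates, and finally applies a lemma of Saejung and Yotkaew [13]. Other standard routes to viscosity theorems are Maingé's two-case argument [11] and the abstract theorem of Aoyama and Kohsaka [1]. The recent work of Sulaver [14], on a different algorithm, collects the residuals in one descent estimate, as we do, and then proves boundedness and distinguishes two cases.

We estimate the unsquared distance to the limit and look only at the indices where it fails to decrease by a fixed multiple of the viscosity parameter. At those indices a single inequality yields the boundedness of the iterates, the smallness of all residuals and the final contradiction.

Several ingredients are borrowed. Proving a decrease outside a small ball goes back at least to Fukushima [7] and Yamada and Ogura [19]. Comparing a residual with the viscosity parameter is a known device for split problems (cf. [18]). Conditions that allow vanishing resolvent parameters are studied in [20], and we claim no novelty for ours. Our estimate for the half-space step tightens the one in [17]. Estimates of this kind, with a bound on the multiplier assumed, appear in He and Wu [8] and Cao and Guo [4].

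Section 2 collects elementary facts, Section 3 contains the proof, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $C$ is nonexpansive and satisfies $\langle x-P_Cx,P_Cx-t\rangle\ge0$ for all $t\in C$.

**Definition 2.1.** Let $\rho<1$. A mapping $S$ with $F(S)\neq\emptyset$ is *$\rho$-demimetric* [15] if
$$2\langle s-Ss,s-p\rangle\ge(1-\rho)\|s-Ss\|^2\quad\text{for all } s \text{ and all } p\in F(S). \tag{2.1}$$
The mapping $I-S$ is *demiclosed at zero* if $s_m\rightharpoonup s$ and $s_m-Ss_m\to0$ imply $Ss=s$.

A point $p$ that satisfies the inequality in (2.1) for all $s$ is fixed, as one sees by taking $s=p$. Hence $F(S)$ is an intersection of closed convex sets.

**Assumption 2.1.** The bifunctions $F,\phi:C\times C\to\mathbb R$ satisfy, for all $s,t,z\in C$:

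1. $F(s,s)=0$;
2. $F(s,t)+F(t,s)\le0$;
3. $\limsup_{\nu\downarrow0}F(s+\nu(z-s),t)\le F(s,t)$;
4. $F(s,\cdot)$ is convex and lower semicontinuous;
5. $\phi$ is weakly continuous and $\phi(\cdot,t)$ is convex;
6. $\phi(s,s)-\phi(s,t)+\phi(t,t)-\phi(t,s)\ge0$.

The bifunction $G$ formed as in (1.1) then satisfies (1)–(4): property (2) follows from (6), and (3) and (4) follow from (5). The bifunction $\langle Bs,t-s\rangle$ also satisfies (1)–(4) when $B$ is monotone and continuous.

For $G$ satisfying (1)–(4), $r>0$ and any $x$, there is exactly one $y=T_r^Gx\in C$ with $rG(y,t)+\langle t-y,y-x\rangle\ge0$ for all $t\in C$ [3, 5]. We need this result only to define the algorithm. By (2),
$$rG(t,y)\le\langle x-y,y-t\rangle\qquad\forall t\in C,\quad y=T_r^Gx. \tag{2.2}$$

The next lemma is Minty's classical observation.

**Lemma 2.1.** *If $G$ satisfies (1)–(4), then $EP(G)=\{s\in C:G(t,s)\le0\ \forall t\in C\}$. In particular, $EP(G)$ is closed and convex.*

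*Proof.* The inclusion $\subset$ follows from (2). Conversely, let $s$ belong to the right-hand side, let $t\in C$, and put $s_\nu=s+\nu(t-s)$ for $0<\nu<1$. Then
$$0=G(s_\nu,s_\nu)\le\nu G(s_\nu,t)+(1-\nu)G(s_\nu,s)\le\nu G(s_\nu,t),$$
so $G(s,t)\ge0$ by (3). The last assertion follows from (4). □

## 3. Main results

**Assumption 3.1.**

**Condition A.**

1. $K=\{s\in H_1:q(s)\le0\}$, where $q$ is convex and has an $L_2$-Lipschitz gradient $q'$. The set $Q\subset H_2$ is nonempty, closed and convex.
2. $A:H_1\to H_2$ is bounded and linear, $B:H_1\to H_1$ is monotone and $L_1$-Lipschitz, and $f:H_1\to H_1$ is a contraction with constant $k\in[0,1)$.
3. $(F_1,\phi_1)$ on $K$ and $(F_2,\phi_2)$ on $Q$ satisfy Assumption 2.1.
4. $S_1,\dots,S_N:H_1\to H_1$ are $\rho$-demimetric, and each $I-S_i$ is demiclosed at zero.
5. $\Omega=\Gamma\cap VI(K,B)\cap\bigcap_{i=1}^NF(S_i)\ne\emptyset$.

**Condition B.**

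1. $\alpha_m,\psi_m\in(0,1)$, $\ \beta_m,\eta_m\ge\beta_*>0$ and $\alpha_m+\beta_m+\eta_m=1$.
2. $\alpha_m\to0$, $\ \sum\alpha_m=\infty$ and $0<\epsilon_m=o(\alpha_m)$.
3. $0<\omega_m\le1-\rho$, $\ r_m,\lambda_1,\gamma_*>0$ and $\mu,\tau\in(0,1)$.

By Section 2, $\Omega$ is closed and convex. Throughout, $p$ denotes the unique fixed point of the contraction $P_\Omega f$, so that
$$p\in\Omega,\qquad\langle f(p)-p,t-p\rangle\le0\quad\forall t\in\Omega. \tag{3.1}$$
Conditions A and B cover the assumptions of [17]. The next condition is the addition.

**Condition C.**

1. $\alpha_m=o(r_m^2)$ and $\alpha_m=o(\omega_m)$.
2. There is $l\ge0$ with $Bp=-lq'(p)$ and $lq(p)=0$ such that
$$\Phi(\xi,\zeta):=2-\tau-2(1-\tau)\xi-\tau\xi^2-2l\zeta>0 \tag{3.2}$$
on the quarter disc $E_\mu=\{(\xi,\zeta):\xi,\zeta\ge0,\ \xi^2+\zeta^2\le\mu^2\}$.

Since $\Phi=(1-\xi)(2-\tau+\tau\xi)-2l\zeta$, inequality (3.2) is automatic when $l=0$. For any given $l$, it holds for all small $\mu$.

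**Algorithm 3.1** ([17]). Take $s_0,s_1\in H_1$. For $m\ge1$, proceed as follows.

**Step 1.** Choose $\delta_m,\theta_m\ge0$ with $\max\{\delta_m,\theta_m\}\|s_m-s_{m-1}\|\le\epsilon_m$, and compute
$$z_m=s_m+(1-\alpha_m)\delta_m(s_m-s_{m-1}),\qquad w_m=s_m+(1-\psi_m)\theta_m(s_m-s_{m-1}),$$
$$e_m=Aw_m-T^{G_2}_{r_m}Aw_m,\qquad x_m=w_m-\gamma_mA^*e_m,\qquad y_m=T^{G_1}_{r_m}x_m,$$
where $\gamma_m\ge\gamma_*$ and $\gamma_m\|A^*e_m\|^2\le\|e_m\|^2$.

**Step 2.** With $K_m=\{s:q(y_m)+\langle q'(y_m),s-y_m\rangle\le0\}$, compute
$$u_m=P_{K_m}(y_m-\lambda_mBy_m),\qquad v_m=(1-\tau)y_m+\tau u_m+\tau\lambda_m(By_m-Bu_m),$$
$$\lambda_{m+1}=\min\left\{\lambda_m,\ \frac{\mu\|y_m-u_m\|}{\sqrt{\|By_m-Bu_m\|^2+\|q'(y_m)-q'(u_m)\|^2}}\right\},$$
where $\lambda_{m+1}=\lambda_m$ if the denominator vanishes.

**Step 3.** Compute
$$s_{m+1}=\alpha_mf(z_m)+\beta_mv_m+\frac{\eta_m}{N}\sum_{i=1}^N\big((1-\omega_m)v_m+\omega_mS_iv_m\big).$$

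**Remark 3.1.** Step 1 admits every choice of $\delta_m,\theta_m,\gamma_m$ allowed in [17]. When $e_m=0$, the value of $\gamma_m$ has no effect. Any $\gamma_m\in[\gamma_*,\|A\|^{-2}]$ is admissible. We define $f$ on all of $H_1$ because $z_m$ may leave $K$; a contraction given on $K$ extends as $fP_K$.

We use the notation
$$d_m=y_m-u_m,\qquad b_m=\lambda_m(By_m-Bu_m),\qquad g_m=d_m-b_m,\qquad\sigma_m=\frac{\eta_m\omega_m}{1-\alpha_m}.$$
Then $v_m=y_m-\tau g_m$, and Step 3 becomes
$$s_{m+1}=\alpha_mf(z_m)+(1-\alpha_m)h_m,\qquad h_m=v_m-\frac{\sigma_m}{N}\sum_{i=1}^N(v_m-S_iv_m). \tag{3.3}$$

The sequence $\{\lambda_m\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/\sqrt{L_1^2+L_2^2}\}$, so it has a positive limit. Convexity of $q$ gives $K\subset K_m$. The projection inequality and the monotonicity of $B$ therefore give the analogue of (2.2):
$$\lambda_m\langle Bt,u_m-t\rangle\le\lambda_m\langle Bu_m,u_m-t\rangle\le\langle g_m,u_m-t\rangle\qquad\forall t\in K. \tag{3.4}$$
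Finally, we collect all residuals in
$$D_m=\gamma_m\|e_m\|^2+\|x_m-y_m\|^2+\|d_m\|^2+\omega_m\sum_{i=1}^N\|v_m-S_iv_m\|^2.$$

**Lemma 3.1.** *Under Assumption 3.1, there is $c>0$ such that, for all large $m$,*
$$\|h_m-p\|^2\le\|w_m-p\|^2-cD_m.$$

*Proof.* We follow the chain $w_m,x_m,y_m,v_m,h_m$.

By (2.2) for $G_2$ with $t=Ap$, we have $\langle e_m,Aw_m-e_m-Ap\rangle\ge0$. Hence
$$\|x_m-p\|^2\le\|w_m-p\|^2-2\gamma_m\|e_m\|^2+\gamma_m^2\|A^*e_m\|^2\le\|w_m-p\|^2-\gamma_m\|e_m\|^2. \tag{3.5}$$
By (2.2) for $G_1$ with $t=p$, we have $\langle x_m-y_m,y_m-p\rangle\ge0$. Hence
$$\|y_m-p\|^2\le\|x_m-p\|^2-\|x_m-y_m\|^2. \tag{3.6}$$

Next, define $\xi_m,\zeta_m$ by $\|b_m\|=\xi_m\|d_m\|$ and $\lambda_m\|q'(y_m)-q'(u_m)\|=\zeta_m\|d_m\|$, both being zero if $d_m=0$. The step size rule gives $\xi_m^2+\zeta_m^2\le\mu^2\lambda_m^2/\lambda_{m+1}^2\to\mu^2$. So $\liminf\Phi(\xi_m,\zeta_m)>0$, by (3.2) and compactness.

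Convexity of $q$ and $u_m\in K_m$ give
$$q(u_m)\le q(y_m)-\langle q'(u_m),d_m\rangle\le\langle q'(y_m)-q'(u_m),d_m\rangle\le\zeta_m\|d_m\|^2/\lambda_m. \tag{3.7}$$
By (3.4) with $t=p$, Condition C(2) and convexity again,
$$\langle g_m,u_m-p\rangle\ge-\lambda_ml\langle q'(p),u_m-p\rangle\ge-\lambda_mlq(u_m)\ge-l\zeta_m\|d_m\|^2.$$
Since $y_m-p=(u_m-p)+d_m$ and $g_m=d_m-b_m$, it follows that
$$\begin{aligned}\|y_m-p\|^2-\|v_m-p\|^2&=\tau\big(2\langle g_m,u_m-p\rangle+2\langle g_m,d_m\rangle-\tau\|g_m\|^2\big)\\&\ge\tau\big((2-\tau-2l\zeta_m)\|d_m\|^2-2(1-\tau)\langle b_m,d_m\rangle-\tau\|b_m\|^2\big)\\&\ge\tau\Phi(\xi_m,\zeta_m)\|d_m\|^2.\end{aligned} \tag{3.8}$$

Lastly, (2.1) and convexity of $\|\cdot\|^2$ give
$$\|h_m-p\|^2\le\|v_m-p\|^2-\frac{\sigma_m(1-\rho-\sigma_m)}{N}\sum_{i=1}^N\|v_m-S_iv_m\|^2. \tag{3.9}$$
Here $\sigma_m\ge\beta_*\omega_m$ and $1-\rho-\sigma_m\ge(1-\rho)\beta_m/(1-\alpha_m)\ge(1-\rho)\beta_*$. Adding (3.5), (3.6), (3.8) and (3.9) proves the lemma. □

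**Lemma 3.2.** *Under Assumption 3.1, suppose that $w_m\rightharpoonup\bar s$ and $D_m=O(\alpha_m)$ along a subsequence. Then $h_m-w_m\to0$ along it, and $\bar s\in\Omega$.*

*Proof.* All limits are taken along the subsequence. We have $\|w_m-x_m\|^2\le\gamma_m\|e_m\|^2$ and $\|g_m\|\le(1+\lambda_1L_1)\|d_m\|$. Thus $e_m$, $w_m-x_m$, $x_m-y_m$, $d_m$ and $g_m$ are all $O(\sqrt{\alpha_m})$. By Condition C(1),
$$e_m/r_m\to0,\qquad(x_m-y_m)/r_m\to0,\qquad v_m-S_iv_m\to0\quad(1\le i\le N).$$
Since $\sigma_m\le1-\rho$, each of $y_m,u_m,v_m,h_m$ differs from $w_m$ by a null sequence. Demiclosedness gives $\bar s\in F(S_i)$ for every $i$.

The points $y_m\in K$ converge weakly to $\bar s$, and the points $Aw_m-e_m\in Q$ converge weakly to $A\bar s$. So $\bar s\in K$ and $A\bar s\in Q$. Divide (2.2) by $r_m$ and (3.4) by $\lambda_m$, and pass to the limit. As $G_j(t,\cdot)$ is weakly lower semicontinuous, we obtain
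$$G_1(t,\bar s)\le0,\qquad G_2(t',A\bar s)\le0,\qquad\langle Bt,\bar s-t\rangle\le0\qquad\forall t\in K,\ t'\in Q.$$
Lemma 2.1 now gives $\bar s\in\Omega$. □

**Theorem 3.1.** *Under Conditions A, B and C, every sequence $\{s_m\}$ generated by Algorithm 3.1 converges strongly to the point $p=P_\Omega f(p)\in\Omega$.*

*Proof.* Put $a_m=\|s_m-p\|$ and fix $R>0$. It suffices to show that
$$a_{m+1}\le\max\{2R,\ a_m-(1-k)R\alpha_m\}\quad\text{for all large }m. \tag{3.10}$$
Indeed, since $\sum\alpha_m=\infty$, (3.10) forces $a_m\le2R$ at some large index, and then at every later one.

Suppose that (3.10) fails for infinitely many $m$, and consider only these indices. Put
$$n_m=\frac{s_{m+1}-p}{a_{m+1}},\qquad\Delta_m=\|w_m-p\|-\|h_m-p\|.$$
By Lemma 3.1, $\Delta_m\ge0$ for large $m$. Subtract $p$ in (3.3) and take the inner product with the unit vector $n_m$. Since $z_m$ and $w_m$ lie within $\epsilon_m$ of $s_m$,
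$$a_{m+1}\le\alpha_mk(a_m+\epsilon_m)+\alpha_m\langle f(p)-p,n_m\rangle+(1-\alpha_m)(a_m+\epsilon_m-\Delta_m).$$
Combining this with $a_{m+1}>a_m-(1-k)R\alpha_m$ and dividing by $\alpha_m$, we get
$$(1-k)(a_m-R)+(1-\alpha_m)\frac{\Delta_m}{\alpha_m}\le\frac{\epsilon_m}{\alpha_m}+\langle f(p)-p,n_m\rangle. \tag{3.11}$$

The right-hand side is bounded. Therefore $a_m$ is bounded and $\Delta_m=O(\alpha_m)$, and Lemma 3.1 gives
$$cD_m\le2\|w_m-p\|\Delta_m=O(\alpha_m).$$
Pass to a subsequence with $w_m\rightharpoonup\bar s$. By Lemma 3.2, $\bar s\in\Omega$ and $h_m-w_m\to0$. As $f(z_m)$ is bounded, (3.3) gives $s_{m+1}-s_m\to0$ and $s_{m+1}\rightharpoonup\bar s$.

Now (3.1) and $a_{m+1}>2R$ imply $\limsup\langle f(p)-p,n_m\rangle\le0$. Hence (3.11) gives $\limsup a_m\le R$. This contradicts $a_{m+1}>2R$ and $s_{m+1}-s_m\to0$. □

The theorem of [17], with its missing hypotheses supplied, is a special case.

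**Corollary 3.1.** *Suppose that Conditions A and B hold, that $\liminf r_m>0$ and $\liminf\omega_m>0$, and that $Bp=-lq'(p)$ and $lq(p)=0$ for some $l\ge0$ satisfying (1.2). Then $s_m\to p$.*

*Proof.* Condition C(1) is clear. On $E_\mu$ we have $\tau\xi^2+2l\zeta\le\xi^2+\zeta^2+l^2\le\mu^2+l^2$, so $\Phi$ is at least the left-hand side of (1.2). □

**Remark 3.2.** The only property of $z_m$ and $w_m$ that we used is that they lie within $\epsilon_m$ of $s_m$. The proof therefore also covers the other inertial rules in the corollaries of [17].

**Remark 3.3.** Theorem 3.1 remains true if (3.2) is weakened to $\Phi\ge0$ on $E_\mu$. A convex function with an $L_2$-Lipschitz gradient satisfies [2, Theorem 18.15]
$$q(y)\ge q(u)+\langle q'(u),y-u\rangle+\frac{1}{2L_2}\|q'(y)-q'(u)\|^2.$$
Using this in (3.7) replaces $\Phi$ in (3.8) by $\Phi+l\zeta^2/(\lambda_1L_2)$. This function is positive on $E_\mu$, because $\Phi>0$ wherever $l\zeta=0$. The rest of the proof is unchanged.

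## 4. Examples

The examples below are not used in the proof. Each satisfies all the assumptions printed in [17], and in each the iterates stay away from $\Omega$. Throughout, $N=1$, $H_1=H_2=Q$, $A=I$, $F_2=\phi_1=\phi_2=0$ and $\alpha_m=1/(m+2)$. The inertial parameters are arbitrary.

**Example 4.1** (the multiplier bound is optimal). Let $\mu,\tau\in(0,1)$ and $l\ge0$ be such that $\Phi(\xi,\zeta)<0$ at some point of $E_\mu$. Then $l,\zeta>0$, and by continuity we may assume $\xi>0$. We construct a problem in $\mathbb R^2$ with $\Omega=\{0\}$ and multiplier $l$ for which $\{s_m\}$ is constant and nonzero.

The inequality $\Phi<0$ reads $l\zeta>(1-\xi)\big(1-\tau(1-\xi)/2\big)$. We can therefore choose $0<\kappa<\tau(1-\xi)/2$ with $l\zeta>(1-\xi)(1-\kappa)$. Next choose $0<\nu<\zeta\kappa$ so that
$$(1-\kappa)(l\zeta-1+\xi)+l\nu>0,\qquad\kappa(1-l\zeta)+l\nu>0. \tag{4.1}$$
This is possible because both inequalities hold at $\nu=\zeta\kappa$. Put
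$$y=(\kappa,1),\qquad u=(\kappa-1,1),\qquad v=(\kappa-\tau(1-\xi),1),$$
and note that $\|v\|>\|y\|$.

*The constraint.* Let $\varphi$ be a convex function with Lipschitz derivative that equals $\max\{\cdot,0\}$ outside a sufficiently small neighbourhood of $0$. Put
$$q(t_1,t_2)=\nu(t_2-1)+\varphi(\nu-\zeta t_1).$$
Then $q(0)=q(y)=0$, $\ q'(0)=q'(u)=(-\zeta,\nu)$ and $q'(y)=(0,\nu)$.

*The operator.* Prescribe $B0=-lq'(0)$, $By=(1,0)$ and $Bu=(1-\xi,0)$. By (4.1) and $\xi>0$, we have $\langle Bs-Bt,s-t\rangle>0$ for distinct $s,t\in\{0,y,u\}$. So $I-\varepsilon B$ is nonexpansive on these three points for small $\varepsilon>0$. By Kirszbraun's theorem [10], a nonexpansive map on a subset of $\mathbb R^2$ extends to a nonexpansive map $U$ on $\mathbb R^2$. Then $B=(I-U)/\varepsilon$ is a monotone Lipschitz extension, and $0\in VI(K,B)$ with multiplier $l$.

*The mapping.* Identify $\mathbb R^2$ with $\mathbb C$, and let $S_1$ be multiplication by $\chi=y/v$. Since $|\chi|<1$, we have $F(S_1)=\{0\}$, and $S_1$ is $\rho$-demimetric with $1-\rho=2\operatorname{Re}(1-\chi)/|1-\chi|^2>1$. Fix $\omega\in(1,1-\rho)$ and take $\omega_m=\omega$ and $\eta_m=(1-\alpha_m)/\omega$. Then $\sigma_m=1$, so $h_m=S_1v_m$.

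Finally, let $F_1=0$, $r_m=\lambda_1=1$, $f\equiv y$ and $s_0=s_1=y$. If $s_{m-1}=s_m=y$ and $\lambda_m=1$, then
$$y_m=y,\quad K_m=\{t_2\le1\},\quad u_m=u,\quad v_m=v,\quad h_m=y,\quad s_{m+1}=y.$$
Also $\lambda_{m+1}=1$, because $\xi^2+\zeta^2\le\mu^2$. Hence $s_m=y\notin\Omega$ for all $m$.

For instance, $\mu=l=0.9$ gives $\Phi(0.6,0.6)<0$ for every $\tau$. So even $\mu,\tau,l\in(0,1)$ does not ensure convergence to a solution.

**Example 4.2** (the other parts of Condition C cannot be dropped). Let $H_1=\mathbb R$, $\beta_m=\eta_m$, $\rho=-1$ and $s_0=s_1=1/2$. Unless changed below, take $q\equiv-1$, $B=0$, $F_1=0$, $S_1=I$, $f\equiv1$ and $r_m=\omega_m=1$. In each case $\Omega=\{0\}$.

(a) Let $S_1=0$ and $\omega_m=2/(m+1)$. Then $\eta_m\omega_m=\alpha_m$, and $s_m=1/2$ for all $m$.

(b) Let $F_1(s,t)=s(t-s)$ and $r_m=1/m$. Then $y_m=w_m/(1+r_m)$, and again $s_m=1/2$ for all $m$.

(c) Let $q(s)=s^2$, $B\equiv1$ and $f\equiv0$, so that no multiplier exists. Then $y_m=0$, $K_m=\mathbb R$ and $s_{m+1}=-(1-\alpha_m)\tau\lambda_m$, which has a negative limit.

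## 5. Conclusions

Under Condition C, the strong convergence of the method of [17] follows from the descent inequality of Lemma 3.1, the limit passage of Lemma 3.2 and the estimate (3.11). The statement printed in [17], which has no such condition, is false. Given the remaining hypotheses, Remark 3.3 and Example 4.1 determine its exact range of validity in $(\mu,\tau,l)$: convergence to $p$ holds for all admissible data if and only if $\Phi\ge0$ on $E_\mu$. In particular, although the method does not use $\|A\|$ or the Lipschitz constants, a safe choice of $\mu$ depends on the size of the multiplier.
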